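\documentclass[10pt]{article}
\usepackage{geometry,enumerate,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Smax}{S_{\max}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Analysis of large winners-take-all football pools:\\ lossy codes and a phase transition at generic pool sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a football pool, $n$ agents each predict $d$ matches, and the most accurate tickets share the prize. We determine how far equilibrium play diversifies away from the favorites. For independent rounds with light-tailed scores, and $n$ at least exponential in $d$, the expected winning score in every Nash equilibrium is within $O(\sqrt{d\log d})$ of Shannon's rate--distortion bound for $n$ tickets. Under nondegeneracy conditions, this also determines the frequencies of the picks. Our main result concerns the symmetric equilibrium for independent two-outcome matches with a common upset probability $p<1/2$, when $n\to\infty$ and $(\log n)/d\to R$. For all $R$ outside an explicit countable set, the equilibrium is in one of three phases. Below an explicit critical rate, the number of upsets on a ticket takes one of at most four values, with probability tending to one. Between that rate and the entropy of a match, it is asymptotically Gaussian, with an explicit variance smaller than that of independent picks. Above the entropy, the law of a ticket approaches the law of the results in total variation.
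\end{abstract}

\section{Introduction}

In a \textbf{football pool}, an accurate prediction is worthless unless nobody else made a better one. A typical situation is the following:

\begin{quote}
Each of $n$ friends pays one money unit and fills in a ticket predicting the winners of $d$ independent matches. In every match, the favorite wins with probability 60\%. The tickets with the most correct predictions share the money.
\end{quote}

\noindent Picking every favorite maximizes the expected number of correct predictions. In a large group, however, it pays to predict some upsets. How many should there be on a ticket, and how much should this number vary between tickets?

Molina \cite{Mol19} studied this pressure to diversify in a general class of winners-take-all pools, concentrating on agents who each pick one Poisson process. His analytical results on equilibria cover two agents or two options. His simulations suggest that, as agents are added, weight passes to successively weaker options until it saturates. He proposed football pools, and fantasy contests in which several Poisson scores are added, as directions for further work. These games have exponentially many options, and their interesting range is the one with fewer agents than plausible outcomes.

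We obtain two results in this range. The first says that competing agents build a nearly optimal \textbf{lossy code} for the results. With exponentially many agents, in any Nash equilibrium, the best ticket scores about as well as a single bettor who may learn $\log n$ nats about the results before betting (Theorem \ref{th:code}). Under nondegeneracy conditions, the agents also pick each option about as often as that bettor would (Corollary \ref{cor:freq}). This covers matches with different odds, as well as fantasy contests in which one Poisson process is picked from each of $d$ groups.

The second and main result (Theorem \ref{th:phase}) describes the symmetric equilibrium of pools like the one above on a finer scale, where there is a \textbf{phase transition}. Write $n=e^{Rd}$ and let $d$ grow. In our example, apart from countably many values of $R$, the following happens. If $R<0.086\ldots$, almost all agents use one of at most four numbers of upsets, and they choose the locations of those upsets uniformly. If $0.086\ldots<R<0.673\ldots$, the number of upsets has a Gaussian spread of order $\sqrt d$. If $R>0.673\ldots$, agents essentially simulate the matches and write down what they get.

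The closest earlier work falls into four groups:

\begin{enumerate}[(a)]
\item \emph{Equilibria with very many agents.} N\'u\~nez and Scarsini \cite{NS17} and Frongillo, Hsu, Monroe and Thilagar \cite{FHMT26} show that symmetric equilibria of location games approach the distribution of the target. The quantitative result in \cite{FHMT26} needs $n$ to be at least of order $p_0^{-1}\log p_0^{-1}$, where $p_0$ is the probability of the least likely outcome. In a football pool, this is more than the number of possible tickets. Our third phase, which is the easy one, extends probability matching in total variation down to the entropy.

\item \emph{Betting against a given crowd.} Clair and Letscher \cite{CL07} optimize a ticket against a model of the other bettors. Brill, Wyner and Barnett \cite{BWB24} optimize over tickets with independent picks. They find numerically that entropy should grow with the number of tickets, and explain this through typical sets. In our setting the crowd is itself in equilibrium.

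\item \emph{Stable lotteries.} Symmetric equilibria of these pools correspond to the stable lotteries of social choice \cite{CJMW20,CRTW25}. The stability property in Lemma \ref{lem:dev} and the convexity used in Lemma \ref{lem:unique} come from that literature.

\item \emph{Lossy compression.} Our benchmark is Shannon's \cite{Sha59}. Its explicit form for counting errors is due to Erokhin \cite{Ero58}, and it appears in economics as rational inattention \cite{MM15}. Zamir and Rose \cite{ZR01} approach the optimal codebook distribution by repeatedly imitating successful codewords, which is the nearest antecedent we know for Theorem \ref{th:code}. The statistics of good codes are studied in \cite{WO05}, and the Gaussian fluctuations of their distortion in \cite{KV12}.
\end{enumerate}

Section \ref{sec:model} defines the games. Section \ref{sec:all} treats arbitrary Nash equilibria, and Section \ref{sec:phase} proves the phase transition. Section \ref{sec:num} evaluates the formulas for the example above.

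\section{Rigorous model definition}\label{sec:model}

\begin{definition}
A \textbf{multi-round pool} has $n\ge2$ agents, $d\ge2$ rounds, and $m$ options per round. Round $i$ has a discrete random vector of nonnegative scores $Y_i=(Y_i(1),\dots,Y_i(m))$, and the vectors $Y_1,\dots,Y_d$ are independent. The game is as follows:
\begin{enumerate}
\item Each agent pays one unit and chooses a ticket $a\in\{1,\dots,m\}^d$.
\item The scores $Y=(Y_1,\dots,Y_d)$ are drawn, and ticket $a$ gets $S(a)=\sum_iY_i(a_i)$ points.
\item The agents with the highest score, denoted $\Smax$, split the $n$ units equally.
\end{enumerate}
\end{definition}

This is a winners-take-all pool in the sense of \cite{Mol19}, with $m^d$ options.

\begin{definition}
In a \textbf{football pool}, $Y_i(a)=\mathbf 1\{X_i=a\}$, where the results $X_i$ are independent with laws $P_i$. The \textbf{binary pool} $(n,d,p)$ is the football pool with two options, favorite and upset, where each match is an upset with probability $p\in(0,1/2)$. In a \textbf{Poisson lineup pool}, the $Y_i(a)$ are independent Poisson variables.
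\end{definition}

Agents randomize independently and maximize their expected payoff. We write $\sigma^j$ for the strategy of agent $j$, $\bar\sigma=\frac1n\sum_j\sigma^j$ for the average strategy, and $\bar\sigma_i$ for its marginal in round $i$. Logarithms are natural. The symbols $H$, $I(\cdot\,;\cdot)$ and $\KL$ denote entropy, mutual information and relative entropy, and $h(x)=-x\log x-(1-x)\log(1-x)$. The positive constants $c$ and $C$ may change from line to line.

\section{Analytical study}

\subsection{Arbitrary Nash equilibria}\label{sec:all}

We need only two consequences of being in equilibrium.

\begin{lemma}\label{lem:dev}
In any Nash equilibrium, $\Pp(S(a)>\Smax)\le1/n$ for every ticket $a$. Moreover, the expected fraction $v_j$ of the pool received by agent $j$ is at least $1/(2n)$.
\end{lemma}

\begin{proof}
Some agent has $v_j\le1/n$. By switching to $a$, that agent would take the whole pool whenever $S(a)>\Smax$. This gives the first claim.

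Some agent $l$ has $v_l\ge1/n$. Let $j\ne l$ switch to an independent copy of $\sigma^l$. In every realization, the combined fraction of $j$ and $l$ is at least what $l$ would receive with $j$ absent, which is at least what $l$ received originally. By symmetry, $j$ now expects at least $v_l/2$.
\end{proof}

The benchmark is the score of one bettor with $L$ nats of inside information:
\[
V(L)=\sup\Big\{\sum_i\E Y_i(A_i)\ :\ \sum_iI(Y_i;A_i)\le L\Big\},
\]
where the supremum is over random picks $A_i$ that may depend on $Y_i$. For $s>0$ and a distribution $\nu$ on the options, let
\[
\Psi_{i,s}(\nu)=\E\log\sum_a\nu(a)e^{sY_i(a)},
\]
and let $Q_{i,s}$ maximize this concave function. The \emph{tilted pick} $A_i$ has conditional law proportional to $Q_{i,s}(a)e^{sY_i(a)}$ given $Y_i$. The first-order conditions for $Q_{i,s}$ imply that the marginal law of $A_i$ is $Q_{i,s}$. Hence
\begin{equation}\label{eq:tilt}
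I(Y_i;A_i)=s\,\E Y_i(A_i)-\Psi_{i,s}(Q_{i,s}).
\end{equation}
Let $\mathcal I(s)$ be the sum of \eqref{eq:tilt} over the rounds.

\begin{theorem}\label{th:code}
Consider a multi-round pool with $\log n\ge\varepsilon d$, where $\varepsilon>0$, in which $M_i=\max_aY_i(a)$ satisfies $\E e^{M_i}\le B$ for all $i$. There is a constant $C=C(m,B,\varepsilon)$ such that every Nash equilibrium, symmetric or not, has the following properties.
\begin{enumerate}[(a)]
\item $\E\big(V(\log n)-\Smax\big)_+\le C\sqrt{d\log d}$. In the other direction, every strategy profile has $\E\Smax\le V(\log n)$.
\item If $\mathcal I(s)=\log n$, then
\[
\sum_i\big(\Psi_{i,s}(Q_{i,s})-\Psi_{i,s}(\bar\sigma_i)\big)\le Cs\sqrt{d\log d}+\log2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $A^*$ be a winning ticket. The submitted tickets are independent of $Y$, and given them $A^*$ takes at most $n$ values. Since the rounds are independent, $\sum_iI(Y_i;A_i^*)\le I(Y;A^*)\le\log n$. This proves the upper bound.

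For the lower bound, take feasible picks whose expected score is at least $V(\log n)-1$. Put $\eta=C_1\sqrt{(\log d)/d}$, with $C_1$ chosen below. Since $V\le Cd$, we may assume that $d$ is large enough to have $\eta<1$. With probability $\eta$, replace each pick by one that is independent of the scores. By convexity, the total information becomes at most $(1-\eta)\log n\le\log n-\eta\varepsilon d$. The expected score drops by at most $C\eta d$.

Form a ticket $A$ from these picks, independently across rounds and independently of the agents. As $S(A)$ has variance at most $Cd$,
\[
\E\big(V(\log n)-S(A)\big)_+\le C\sqrt{d\log d}.
\]
Let $Q$ be the law of $A$. The variable $\iota=\log\big(\Pp(A\mid Y)/Q(A)\big)$ is a sum of $d$ independent terms $\iota_i$, with $\E e^{\iota_i}\le m$ and $\E e^{-\iota_i}\le1$. Its mean is the total information. For $C_1$ large enough, Bernstein's inequality therefore gives $\Pp(\iota>\log(n/d))\le1/d$. By a change of measure and Lemma \ref{lem:dev},
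\[
\Pp(S(A)>\Smax)\le\frac1d+\frac nd\sum_aQ(a)\,\Pp(S(a)>\Smax)\le\frac2d .
\]
Cauchy--Schwarz gives $\E(S(A)-\Smax)_+\le\|\sum_iM_i\|_2\sqrt{2/d}\le C\sqrt d$, and (a) follows.

(b) Choose an agent $j$ uniformly, and then reweight the law of the game by the fraction of the pool that $j$ receives, divided by $v_j$. Call the resulting law $\Pp'$, and now let $A$ be the ticket of the chosen agent. Under $\Pp'$ we have $S(A)=\Smax$. The law of $A$ is $\bar\sigma$, because every ticket used by $j$ earns the same expected fraction $v_j$.

The bound $v_j\ge1/(2n)$ has two consequences. First, the joint law of the scores and the submitted tickets has density at most $2$ with respect to its original law. Second, $\Pp'(Y=y,A=a)\le2n\,\Pp(Y=y)\bar\sigma(a)$. Superadditivity of relative entropy with respect to a product law, followed by data processing, gives
\[
\sum_i\KL\big(\Pp'_{Y_i,A_i}\,\|\,\Pp_{Y_i}\otimes\bar\sigma_i\big)\le\KL\big(\Pp'_{Y,A}\,\|\,\Pp_Y\otimes\bar\sigma\big)\le\log(2n).
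\]
Let $Z_i=\sum_a\bar\sigma_i(a)e^{sY_i(a)}$. The function $e^{sY_i(A_i)}/Z_i$ has mean one under $\Pp_{Y_i}\otimes\bar\sigma_i$. By Gibbs' inequality, the $\Pp'$-mean of its logarithm is at most the $i$th term on the left. Thus
\[
s\,\E'\Smax-\E'\sum_i\log Z_i\le\log(2n).
\]
The variables $\log Z_i\in[0,sM_i]$ are independent under $\Pp$. The density bound then gives
\[
\E'\sum_i\log Z_i\le\sum_i\Psi_{i,s}(\bar\sigma_i)+Cs\sqrt d .
\]
Together with (a), it also gives $\E'\Smax\ge V(\log n)-C\sqrt{d\log d}$. Finally, the tilted picks are feasible, so \eqref{eq:tilt} yields $sV(\log n)\ge\log n+\sum_i\Psi_{i,s}(Q_{i,s})$. Combining these inequalities proves (b).
\end{proof}

\begin{corollary}\label{cor:freq}
Consider a football pool with $P_i(a)\ge\varepsilon$ for all $i,a$, and with $\varepsilon d\le\log n\le H(X)-\varepsilon d$. Then $\mathcal I(s)=\log n$ has a solution, and every Nash equilibrium satisfies
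\begin{equation}\label{eq:freq}
\frac1d\sum_i\|\bar\sigma_i-Q_{i,s}\|_2^2\le C(m,\varepsilon)\sqrt{\frac{\log d}d}.
\end{equation}
Here $Q_{i,s}(a)=\big(\gamma_iP_i(a)-\frac1{e^s-1}\big)_+$, with $\gamma_i$ fixed by normalization.

The bound \eqref{eq:freq} also holds for a Poisson lineup pool with rates in $[\varepsilon,1/\varepsilon]$, whenever $\log n=\mathcal I(s)\ge\varepsilon d$ with $s\in[\varepsilon,1/\varepsilon]$.
\end{corollary}

\begin{proof}
In a football pool, $\Psi_{i,s}(\nu)=\sum_aP_i(a)\log(1+(e^s-1)\nu(a))$. The first-order conditions give the stated maximizer. It is unique, so $\mathcal I$ is continuous. By \eqref{eq:tilt}, $\mathcal I(s)\le sd$.

Comparison with the uniform distribution gives $\Psi_{i,s}(Q_{i,s})\ge s-\log m$. Since \eqref{eq:tilt} is nonnegative, the tilted pick is wrong with probability at most $(\log m)/s$. By Fano's inequality, $(H(X)-\mathcal I(s))/d\to0$ as $s\to\infty$, uniformly over pools with $m$ options. So a solution exists, and every solution lies in $[\varepsilon,C]$. The Hessian of $\Psi_{i,s}$ is at most $-\varepsilon(1-e^{-s})^2$ times the identity, and Theorem \ref{th:code}(b) gives \eqref{eq:freq}.

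In the Poisson case, the second derivative of $\Psi_{i,s}$ in a unit direction $v$ is at most
\[
-\E\Big(\sum_av(a)e^{s(Y_i(a)-M_i)}\Big)^2 .
\]
This is negative, since $Y_i$ equals the zero vector and each coordinate vector with positive probability. By compactness it is bounded away from zero, and we conclude in the same way.
\end{proof}

Note that the tilted picks maximize $\sum_i\big(\E Y_i(A_i)-I(Y_i;A_i)/s\big)$, again by Gibbs' inequality. Comparing two values of $s$ shows that $\mathcal I$ is nondecreasing, so $s$ grows with $n$. In a football pool, $Q_{i,s}(a)>0$ exactly when
\[
\sum_b\big(P_i(b)/P_i(a)-1\big)_+<e^s-1 .
\]
The results of each match therefore enter $Q_{i,s}$ in decreasing order of probability. This is an asymptotic counterpart of the successive transfer of weight seen in the simulations of \cite{Mol19}.

\subsection{The symmetric equilibrium of the binary pool}\label{sec:phase}

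\subsubsection{Reduction to the number of upsets}

Suppose that $n-1$ agents use $\sigma$, and let $u(y,\sigma)$ be the expected amount received by ticket $y$. Given the results, let $\sigma_>$ and $\sigma_=$ be the probabilities that a ticket from $\sigma$ makes more errors than $y$, and exactly as many. Sharing the prize is equivalent in expectation to breaking ties with independent uniform labels, so
\begin{equation}\label{eq:payoff}
u(y,\sigma)=\E\int_0^1n(\sigma_>+\zeta\sigma_=)^{n-1}\,d\zeta .
\end{equation}
We always have $\sum_y\sigma(y)u(y,\sigma)=1$. Thus $\sigma$ is a symmetric equilibrium if and only if $u(y,\sigma)\le1$ for all $y$, and equality then holds on its support.

\begin{lemma}\label{lem:unique}
For $n\ge3$, the binary pool has a unique symmetric equilibrium. It draws a number $K$ of upsets and then places them uniformly at random.
\end{lemma}

\begin{proof}
Existence is due to Nash \cite{Nas51}. Each outcome contributes a convex function of $\sigma$ to \eqref{eq:payoff}. The outcome $X=y$ contributes a positive multiple of $\int_0^1(1-\zeta\sigma(y))^{n-1}d\zeta$, which is strictly convex in $\sigma(y)$. If two equilibria differed at $y$, their midpoint would have $u\le1$ everywhere and $u<1$ at the point $y$ of its support. This is impossible. The unique equilibrium must be invariant under permutations of the matches.
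\end{proof}

\subsubsection{The critical rate}

Fix $p$. For a rate $0\le R<h(p)$, define $D\in(0,p]$, $q$ and $\tau$ by
\[
h(D)=h(p)-R,\qquad q=\frac{p-D}{1-2D},\qquad \tau=\frac{2\sqrt{d\,q(1-q)D(1-D)}}{1-2D}.
\]
Here $D$ is the error rate of the bettor with inside information, and $q$ is the frequency with which that bettor picks upsets. With $J(x)=(1-2x)h'(x)$, put
\[
\Theta(R)=\frac{p(1-p)\,\big(1-J(p)/J(D)\big)^2}{4q(1-q)D(1-D)},\qquad\Theta(0)=0 .
\]

The proof will give these quantities the following meaning. The best number of upsets to pick depends on how many actually occur. A ticket remains competitive if it misses that number by an amount of order $\tau$, while the best number itself fluctuates with variance about $\Theta\tau^2$. Agents spread out over different numbers only when the fluctuation exceeds the tolerance.

\begin{lemma}\label{lem:theta}
The function $\Theta$ increases continuously and strictly from $0$ to $\infty$ on $[0,h(p))$. Moreover, $\tau^2(\Theta-1)<dq(1-q)$ for $R>0$.
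\end{lemma}

\begin{proof}
Let $z=(1-2D)^2$, which increases from $z_0=(1-2p)^2$ to $1$. Then $J(D)=2\psi(z)$, where $\psi(z)=\sum_{l\ge1}z^l/(2l-1)$. With $\rho=\psi(z_0)/\psi(z)$,
\[
\Theta=\frac{(1-z_0)(1-\rho)^2}{(1-z_0/z)(1-z)} .
\]
The limits at the two endpoints follow. The power series of $(1-z)\psi(z)/z$ shows that this function is decreasing, so
\begin{equation}\label{eq:rho}
\rho\ge\frac{z_0(1-z)}{z(1-z_0)} .
\end{equation}
Convexity gives $\psi'(z)\ge(\psi(z)-\psi(z_0))/(z-z_0)$. Hence
\[
(\log\Theta)'(z)\ge\frac{2\rho-z_0/z}{z-z_0}+\frac1{1-z}
\ge\frac{z_0}z\Big(\frac1{z-z_0}-\frac2{1-z_0}\Big)+\frac1{1-z}>0,
\]
since both $1/(z-z_0)$ and $1/(1-z)$ exceed $1/(1-z_0)$.

Finally, \eqref{eq:rho} is equivalent to $(1-z_0)(1-\rho)\le1-z_0/z$, so $\Theta<1/(1-z)$. As $\tau^2=dq(1-q)(1-z)/z$, the last claim follows.
\end{proof}

Let $R_c$ be the unique solution of $\Theta(R_c)=1$. Call a rate $R\in(0,h(p))$ \textbf{resonant} if $h'(p)/h'(D)$ is rational. There are only countably many resonant rates, and $0$ is not one of them.

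\subsubsection{The three phases}

Our main result is the following:

\begin{theorem}\label{th:phase}
Fix $p\in(0,1/2)$, and consider a sequence of binary pools $(n,d,p)$ with $n\to\infty$ and $R_d:=(\log n)/d\to R<\infty$. Let $K$ be the number of upsets on a ticket drawn from the symmetric equilibrium. Evaluate $D$, $q$ and $\tau$ at $R_d$.
\begin{enumerate}[(a)]
\item If $0\le R<R_c$ and $R$ is not resonant, there are sets of at most four integers, all equal to $dq+o(\tau)$, that contain $K$ with probability tending to one.
\item If $R_c\le R<h(p)$ and $R$ is not resonant, then $(K-dq)/\tau$ converges in distribution to $N(0,\Theta(R)-1)$.
\item If $R>h(p)$, the total variation distance between the equilibrium and the law of the results tends to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
We start with (c). Write $P$ for the law of $X$. Keeping only the outcome $X=y$ in \eqref{eq:payoff},
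\[
1\ge P(y)\int_0^1n(1-\zeta\sigma(y))^{n-1}d\zeta\ge\frac{nP(y)}{1+n\sigma(y)} .
\]
So $\sigma(y)\ge P(y)-1/n$. The total variation distance is then at most $\E\min\{1,1/(nP(X))\}$, which tends to zero by the law of large numbers for $\log P(X)$.

From now on $R<h(p)$ is not resonant, $\Theta=\Theta(R)$, and $s=\lim h'(D)>0$. We have
\[
\tau^2\asymp dq\asymp\log n\to\infty,\qquad\tau=O(\sqrt d).
\]
It suffices to prove each claim along a further subsequence of any given subsequence. We write $t_k=(k-dq)/\tau$, and $\varphi$ for the standard normal density.

\step{Step 1: the equilibrium conditions.}
Let $\alpha_k=\Pp(K=k)$. Let $W$ be the number of upsets that occur, and $\Delta$ the number of errors on a winning ticket. Given $W=w$, a ticket with $k$ upsets makes $r$ errors with probability
\[
f_k(w,r)=\frac{\binom dr}{\binom dw}\,g_k(w,r),\qquad
g_k(w,r)=\frac{\binom k{c_1}\binom{d-k}{r-c_1}}{\binom dr},\qquad c_1=\frac{k+r-w}2 .
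\]
Here $c_1$ counts the predicted upsets that fail to occur. In particular, $g_k$ is a hypergeometric probability, and it vanishes unless $k\equiv w+r\pmod2$. Congruences between integers below are modulo $2$. Put
\[
f=\sum_k\alpha_kf_k,\qquad
b(w,r)=\int_0^1\Big(1-\sum_{r'<r}f(w,r')-\zeta f(w,r)\Big)^{n-1}d\zeta .
\]
By \eqref{eq:payoff},
\begin{equation}\label{eq:eq}
u(k):=\sum_{w,r}\Pp(W=w)\,nf_k(w,r)\,b(w,r)\le1,\quad\text{with equality if }\alpha_k>0 .
\end{equation}
Also, $\Pp(\Delta=r\mid W=w)=nf(w,r)\,b(w,r)$.

\step{Step 2: local estimates.}
Call $w$ \emph{typical} if $|w-dp|\le\sqrt d\,\tau^{1/4}$. By Hoeffding's inequality, $W$ is typical except with probability at most $2e^{-2\sqrt\tau}$. Let $\beta=(1-2D)\tau/2$. For typical $w$, let $r_w$ be the least $r\equiv w$ with $n\binom dr\ge\beta\binom dw$, and set
\[
\omega_w=\log\frac{n\binom d{r_w}}{\beta\binom dw},\qquad
\xi_w=\frac{1-J(p)/J(D)}{1-2D}\cdot\frac{w-dp}\tau .
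\]
Call the pair $(w,r)$ typical if, in addition, $|r-r_w|\le\tau^{1/4}$. We prove that, uniformly over typical pairs and over $k\equiv w+r$ in $\{0,\dots,d\}$,
\begin{equation}\label{eq:local}
\beta g_k(w,r)=\varphi(t_k-\xi_w)+o(1).
\end{equation}
We also prove that, when $|t_k|\le3$, the quantity $\ell_k=\log(g_{k+2}/g_k)$ satisfies
\begin{equation}\label{eq:ratio}
\ell_k=\frac2\tau\big(\xi_w-t_k+o(1+|\xi_w|)\big),\qquad
\ell_k-\ell_{k-2}=-\frac{4+o(1)}{\tau^2}.
\end{equation}

\emph{The center.} For $(x,\rho)$ near $(p,R)$, let $\delta(x,\rho)<1/2$ solve $h(\delta)=h(x)-\rho$, and let $F=(x-\delta)/(1-2\delta)$. Both functions are smooth. Stirling's formula and the monotonicity of $\binom dr$ for $r\le d/2$ give
\[
r_w=d\,\delta(w/d,R_d)+O(\log\tau).
\]
In particular, $r/d-D\to0$ on typical pairs. We have $F(p,R_d)=q$ and
\[
\partial_xF(p,R_d)=\frac{1-J(p)/J(D)}{1-2D}.
\]
The first two $x$-derivatives of $F(x,R_d)$ are $O(R_d)=O(\tau^2/d)$. This is immediate if $R>0$, and follows from $F(x,0)=0$ if $R=0$. Hence $\xi_w=O(\tau^{1/4})$, and Taylor's formula gives
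\begin{equation}\label{eq:kappa}
\kappa:=\frac{w-r}{1-2r/d}=dF(w/d,R_d)+O(\tau^{1/4})=dq+\tau\xi_w+O(\tau^{1/2}).
\end{equation}

\emph{Proof of \eqref{eq:local}.} We use the following local limit theorem (see \cite{Pit97}). A hypergeometric variable $Z$ is distributed as a sum of independent Bernoulli variables, and any such sum with variance $\varsigma^2>0$ satisfies
\[
\sup_{j\in\mathbb Z}\big|\varsigma\,\Pp(Z=j)-\varphi((j-\E Z)/\varsigma)\big|\le C/\varsigma
\]
for an absolute constant $C$.

We have $g_k=0$ unless $w-r\le k\le w+r$. Both endpoints are at distance at least $c\tau^2$ from $\kappa$, so \eqref{eq:local} holds outside this interval. Inside it, $k\ge c\tau^2$ and $d-k\ge cd$. The hypergeometric mean is $kr/d$, and
\[
\varsigma^2=\frac{k(d-k)r(d-r)}{d^2(d-1)}\asymp k,\qquad
c_1-\frac{kr}d=\frac{(1-2r/d)(k-\kappa)}2 .
\]
Thus $\beta/\varsigma$ is bounded. Along a sequence with $(k-\kappa)/\tau$ bounded, we have $\varsigma\sim\beta$, and \eqref{eq:local} follows from \eqref{eq:kappa}. If $|k-\kappa|/\tau\to\infty$, then $|k-\kappa|/\sqrt k\to\infty$ because $k\le\kappa+|k-\kappa|$, and both sides of \eqref{eq:local} tend to zero.

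\emph{Proof of \eqref{eq:ratio}.} Let $c_2=k-c_1$, $c_3=r-c_1$ and $c_4=d-k-c_3$. Then
\[
e^{\ell_k}=\frac{(k+1)(k+2)\,c_3c_4}{(d-k)(d-k-1)(c_1+1)(c_2+1)} .
\]
Use this formula to define $\ell_k$ for real $k=dq+O(\tau^{5/4})$, a range that contains $\kappa$. In this range $k\sim dq$, and $c_1,c_2,c_3,c_4$ are asymptotic to $kD$, $k(1-D)$, $(d-k)D$ and $(d-k)(1-D)$. Therefore
\[
\frac{\partial\ell_k}{\partial k}=\frac2k+\frac2{d-k}-\frac12\sum_{l=1}^4\frac1{c_l}+o(\tau^{-2})=-\frac{2+o(1)}{\tau^2}.
\]
At $k=\kappa$ we have $c_1=kr/d$ exactly, which gives $\ell_\kappa=O(\tau^{-2})$. Integrating the derivative and using \eqref{eq:kappa} proves \eqref{eq:ratio}.

\emph{Binomial ratios.} Near $r_w$, consecutive binomial coefficients have ratio $e^{s+o(1)}$. Hence $0\le\omega_w\le2s+o(1)$, and
\begin{equation}\label{eq:geom}
nf_k(w,r_w+j)=e^{\omega_w+(s+o(1))j}\,\beta g_k(w,r_w+j)\qquad(|j|\le\tau^{1/4}).
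\end{equation}
This vanishes unless $k\equiv j$. The ratios only increase as $r$ decreases, and $g_k\le1$. So, for all $k$,
\begin{equation}\label{eq:low}
\sum_{r<r_w-\tau^{1/4}}nf_k(w,r)\le C\tau e^{-s\tau^{1/4}/2}.
\end{equation}

\step{Step 3: the joint limit of $\xi_W$ and $\omega_W$.}
Pass to a subsequence along which $(\xi_W,\omega_W)$ converges in distribution to some $(\xi,\omega)$. The values assigned to atypical $W$ do not matter. By the central limit theorem and the definition of $\Theta$, the law of $\xi$ is $N(0,\Theta)$. In particular, $\xi=0$ when $R=0$.

We claim that if $R>0$, then $\omega$ is uniform on $[0,2s]$ and independent of $\xi$. For consecutive typical values,
\[
\omega_{w+1}-\omega_w=(s+o(1))(r_{w+1}-r_w)-h'(p)+o(1).
\]
Hence $r_{w+1}-r_w$ is bounded. It is also odd, so $\omega_{w+1}-\omega_w=s-h'(p)+o(1)$ modulo $2s$.

Let $\chi$ be a nontrivial character of $\mathbb R/2s\mathbb Z$, and let $\psi$ be any bounded Lipschitz function. The laws of $W$ and $W+1$ are at total variation distance $o(1)$, and $\xi_{w+1}-\xi_w\to0$. It follows that
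\[
\E[\psi(\xi)\chi(\omega)]=\chi(s-h'(p))\,\E[\psi(\xi)\chi(\omega)].
\]
Since $h'(p)/s$ is irrational, $\chi(s-h'(p))\ne1$. All these expectations therefore vanish, which proves the claim.

By Skorokhod's theorem, we may couple the pools so that, almost surely, $W$ is eventually typical and $(\xi_W,\omega_W)\to(\xi,\omega)$.

\step{Step 4: the limiting payoffs.}
Pass to a subsequence along which, for $i=0,1$, the measures that put mass $\alpha_k$ at $t_k$ for each $k\equiv i$ converge vaguely to $\mu_i$. The measure $\mu=\mu_0+\mu_1$ has mass at most one. Put
\[
a_i(x)=\int\varphi(x-t)\,\mu_i(dt),\qquad \mathbf a(x)=(a_0(x),a_1(x)).
\]
For any $\mathbf a=(a_0,a_1)\in[0,\infty)^2$ and $\omega\in\mathbb R$, let $\lambda_j=e^{\omega+sj}a_{j\bmod2}$ for $j\in\mathbb Z$, and define
\[
G_i(\mathbf a,\omega)=\sum_{j\equiv i}e^{\omega+sj}\int_0^1\exp\Big(-\sum_{l<j}\lambda_l-\zeta\lambda_j\Big)d\zeta .
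\]
This is positive, and it is finite exactly when $\mathbf a\ne0$. In that case, telescoping gives
\begin{equation}\label{eq:sum}
a_0G_0+a_1G_1=1 .
\end{equation}

Define the truncated payoffs
\[
U_k(w)=\sum_{r:\,(w,r)\text{ typical}}nf_k(w,r)\,b(w,r),\qquad \hat u(k)=\E U_k(W)\le u(k)\le1 .
\]
We claim that for any sequences with $k\equiv i$, $t_k\to t$, $w$ typical and $(\xi_w,\omega_w)\to(x,\omega)$,
\begin{equation}\label{eq:limit}
U_k(w)\to\varphi(x-t)\,G_i(\mathbf a(x),\omega).
\end{equation}

By \eqref{eq:local} and vague convergence, uniformly for $|j|\le\tau^{1/4}$,
\[
\beta\sum_{k'}\alpha_{k'}g_{k'}(w,r_w+j)=a_{j\bmod2}(x)+o(1).
\]
For fixed $j$, \eqref{eq:geom} and \eqref{eq:low} then give $nf(w,r_w+j)\to\lambda_j$ and $\sum_{r<r_w+j}nf(w,r)\to\sum_{l<j}\lambda_l$. Also $nf_k(w,r_w+j)\to e^{\omega+sj}\varphi(x-t)$ for $j\equiv i$. So \eqref{eq:limit} holds term by term. If $\mu=0$, the right side is infinite and Fatou's lemma finishes the argument.

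Otherwise $a_0(x)+a_1(x)>0$. The terms with $j\le1$ are at most $Ce^{sj/2}$. For $2\le j\le\tau^{1/4}$,
\[
nf(w,r_w+j-1)+nf(w,r_w+j-2)\ge ce^{sj/2},
\]
so the $j$th term is at most $Ce^{2sj}\exp(-ce^{sj/2})$. Dominated convergence proves \eqref{eq:limit}.

Now apply Fatou's lemma to $\hat u(k)\le1$. We obtain
\begin{equation}\label{eq:fatou}
\E\big[\varphi(\xi-t)\,G_i(\mathbf a(\xi),\omega)\big]\le1\qquad(t\in\mathbb R,\ i=0,1).
\end{equation}
In particular, $\mu\ne0$.

\step{Step 5: identification of $\mu$.}
Let $\bar G_i(\mathbf a)$ be the average of $G_i(\mathbf a,\omega)$ over $\omega\in[0,2s]$. By its definition, $G_i$ is convex in $\mathbf a$ and has period $2s$ in $\omega$. It also satisfies, for $\theta>0$,
\[
G_i(\theta\mathbf a,\omega)=\theta^{-1}G_i(\mathbf a,\omega+\log\theta),\qquad
G_0((a_0,a_1),\omega+s)=G_1((a_1,a_0),\omega).
\]
So $\bar G_i$ is homogeneous of degree $-1$, and $\bar G_0+\bar G_1$ is convex and symmetric. Replacing both coordinates by their average cannot increase this sum. By \eqref{eq:sum},
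\[
\bar G_0(\mathbf a)+\bar G_1(\mathbf a)\ge\frac2{a_0+a_1}.
\]
If $R>0$, we average \eqref{eq:fatou} over $i$ and use Step 3 to get
\begin{equation}\label{eq:kelly}
\E\,\frac{\varphi(\xi-t)}{(\varphi*\mu)(\xi)}\le1\qquad(t\in\mathbb R).
\end{equation}
If $R=0$, then $\xi=0$. Multiplying \eqref{eq:fatou} by $a_i(0)$, summing over $i$ and using \eqref{eq:sum} gives \eqref{eq:kelly} again. This is the optimality condition for a log-optimal portfolio \cite{BC80} or a maximum likelihood mixture \cite{Lin83}, and here we can solve it directly.

Suppose that $\Theta\ge1$, and let $\varphi_\Theta$ be the density of $\xi$. Integrating \eqref{eq:kelly} in $t$ against $N(0,\Theta-1)$ gives $\int\varphi_\Theta^2/(\varphi*\mu)\le1$. Consequently
\[
\int\frac{(\varphi_\Theta-\varphi*\mu)^2}{\varphi*\mu}\le1-2+1=0 .
\]
Thus $\varphi*\mu=\varphi_\Theta$, and Fourier transforms give $\mu=N(0,\Theta-1)$. Since $\mu$ has mass one, the vague convergence is convergence in distribution. This proves (b).

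Suppose that $\Theta<1$. By \eqref{eq:kelly} at $t=0$ and Jensen's inequality,
\[
1\le\E\,\frac{(\varphi*\mu)(\xi)}{\varphi(\xi)}=\int e^{(\Theta-1)t^2/2}\,\mu(dt).
\]
This forces $\mu$ to be the unit mass at $0$. So $K=dq+o(\tau)$ in probability. The remaining steps reduce this window to four integers.

\step{Step 6: strict concavity of the truncated payoff when $\Theta<1$.}
Take any sequence $k\equiv i$ with $t_k\to0$. On typical pairs of the appropriate parity, \eqref{eq:ratio} gives
\[
\frac{g_{k+2}-2g_k+g_{k-2}}{g_k}=e^{\ell_k}+e^{-\ell_{k-2}}-2=\frac4{\tau^2}\big(\xi_w^2-1+o(1+\xi_w^2)\big).
\]
Therefore
\begin{equation}\label{eq:second}
\frac{\tau^2}4\big(\hat u(k+2)-2\hat u(k)+\hat u(k-2)\big)=\E\Big[U_k(W)\big(\xi_W^2-1+o(1+\xi_W^2)\big)\Big].
\end{equation}

The equilibrium inequalities themselves control the tails of this expectation. Let $k_\pm=k\pm2\lfloor\tau/2\rfloor$. Summing \eqref{eq:ratio} gives $\log(g_{k_\pm}/g_k)=\pm(1+o(1))\xi_w+O(1)$. Hence
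\[
\E\big[U_k(W)e^{|\xi_W|/2}\big]\le C\big(\hat u(k_+)+\hat u(k_-)\big)\le2C .
\]
On each bounded range of $\xi_w$, the values $U_k(w)$ are bounded, by \eqref{eq:limit} and compactness. We may thus pass to the limit in \eqref{eq:second}, and the limit is
\[
\E\big[\varphi(\xi)\,G_i(\mathbf a(\xi),\omega)\,(\xi^2-1)\big].
\]
If $R=0$, this is negative because $\xi=0$. If $R>0$, we use $\mathbf a(x)=\varphi(x)\mathbf m$, where $\mathbf m=(\mu_0(\{0\}),\mu_1(\{0\}))$. By Step 3 and homogeneity, the limit equals $\bar G_i(\mathbf m)(\Theta-1)$, which is again negative.

Choose $\eta\to0$ slowly enough that $\Pp(|t_K|\le\eta)\to1$. The sequence $k$ above was arbitrary, so eventually
\begin{equation}\label{eq:concave}
\hat u(k+2)-2\hat u(k)+\hat u(k-2)\le-c\tau^{-2}\qquad\text{whenever }|t_k|\le\eta .
\end{equation}

\step{Step 7: at most four values.}
We first show that $(W,\Delta)$ is typical except with probability $o(\tau^{-4})$. Hoeffding's bound handles atypical $W$. A union bound with \eqref{eq:low} handles $\Delta<r_W-\tau^{1/4}$.

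For the remaining case, let $w$ be typical and put $r=r_w+\lfloor\tau^{1/4}\rfloor$. Let $k(w)\equiv w+r$ be a nearest integer of that parity to $dq+\tau\xi_w$. By \eqref{eq:local} and \eqref{eq:geom}, $nf_{k(w)}(w,r)\ge ce^{s\tau^{1/4}/2}$. Moreover, $b(w,r)\ge\Pp(\Delta>r\mid W=w)$. So \eqref{eq:eq} gives, for each $k$,
\[
\sum_{w:\,k(w)=k}\Pp\big(W=w,\ \Delta>r_w+\tau^{1/4}\big)\le Ce^{-s\tau^{1/4}/2}.
\]
Since $k(w)$ takes $O(\tau^{5/4})$ values, the assertion follows.

Call $k$ \emph{heavy} if $|t_k|\le\eta$ and $\alpha_k\ge\tau^{-2}$. The other integers in the window have total mass $O(1/\tau)$, so $K$ is heavy with probability tending to one. For heavy $k$ we have $u(k)=1$ and $f_k\le\tau^2f$. By Step 1,
\[
1-\hat u(k)\le\tau^2\,\Pp\big((W,\Delta)\text{ is not typical}\big)=o(\tau^{-2}).
\]

Suppose that $k'\equiv k''$ are heavy and $k''\ge k'+4$. By \eqref{eq:concave}, $\hat u$ is concave along their parity class between them. Hence $\hat u(k'+4)\ge1-o(\tau^{-2})$, and a second use of \eqref{eq:concave} gives
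\[
\hat u(k'+2)\ge\frac{\hat u(k')+\hat u(k'+4)}2+\frac c{2\tau^2}>1 .
\]
This contradicts \eqref{eq:eq}. So there are at most two heavy integers of each parity, which proves (a).
\end{proof}

Note that part (a) includes every sequence of pools with $n\to\infty$ and $\log n=o(d)$, with no arithmetic condition. Note also that, by Lemma \ref{lem:theta}, the limiting spread of $K$ in parts (a) and (b) is strictly smaller than that of a binomial variable with mean $dq$. Picking each upset independently with probability $q$ therefore gets the right frequency but the wrong distribution.

\section{Numerical illustration}\label{sec:num}

For the example in the introduction, $p=0.4$, $h(p)\approx0.673$ and $R_c\approx0.086$. The table evaluates the limiting formulas; it does not come from simulations. The last two columns compare the variance per match in Theorem \ref{th:phase} with that of independent picks.

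\begin{center}
\begin{tabular}{cccccc}
$R$&$D$&$q$&$\Theta$&$\tau^2(\Theta-1)_+/d$&$q(1-q)$\\\hline
0.026&0.350&0.167&0.60&0&0.139\\
0.062&0.300&0.250&0.88&0&0.188\\
0.086&0.274&0.279&1.00&0&0.201\\
0.173&0.200&0.333&1.37&0.148&0.222\\
0.348&0.100&0.375&2.59&0.209&0.234
\end{tabular}
\end{center}

At the critical rate, agents already pick an upset in about 28\% of the matches. Much of the move away from the favorites thus takes place before they begin to disagree about how many upsets to pick.

\section{Discussion}

There are two ways to diversify in a football pool. Agents can differ in which upsets they predict, and they can differ in how many. In the binary pool, at nonresonant rates, the symmetric equilibrium essentially uses only the first until the rate reaches $R_c$. The frequency $q$ and the error rate $D$ are smooth at $R_c$, so this transition cannot be seen from the rate--distortion function alone.

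Our results have several limits. Theorem \ref{th:phase}(a) describes all but a vanishing part of the equilibrium, and does not exclude rarely used numbers of upsets. We do not determine the fluctuations at resonant rates. Tickets whose numbers of upsets have opposite parity can never tie, and the proof uses irrationality to average out the resulting advantage of one parity over the other. Corollary \ref{cor:freq} still gives the pick frequencies at those rates. Finally, the phase transition is proved only for symmetric equilibria and identical binary matches.

It would be natural to look for the same transition in pools with draws, unequal odds or Poisson scores. When there are finitely many kinds of rounds, the composition of a ticket is a vector, and one would expect a multivariate version of \eqref{eq:kelly}. Some directions could then be frozen while others fluctuate.

\begin{thebibliography}{CJMW20}

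\bibitem[BC80]{BC80} R.~M. Bell and T.~M. Cover. Competitive optimality of logarithmic investment. \emph{Mathematics of Operations Research}, 5(2), 1980.

\bibitem[BWB24]{BWB24} R.~S. Brill, A.~J. Wyner, and I.~J. Barnett. Entropy-based strategies for multi-bracket pools. arXiv:2308.14339, 2024.

\bibitem[CJMW20]{CJMW20} Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang. Group fairness in committee selection. \emph{ACM Transactions on Economics and Computation}, 8(4), 2020.

\bibitem[CL07]{CL07} B.~Clair and D.~Letscher. Optimal strategies for sports betting pools. \emph{Operations Research}, 55(6), 2007.

\bibitem[CRTW25]{CRTW25} M.~Charikar, P.~Ramakrishnan, Z.~Tan, and K.~Wang. Metric distortion for tournament voting and beyond. arXiv:2505.13630, 2025.

\bibitem[Ero58]{Ero58} V.~Erokhin. $\varepsilon$-entropy of a discrete random variable. \emph{Theory of Probability and Its Applications}, 3(1), 1958.

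\bibitem[FHMT26]{FHMT26} R.~Frongillo, M.~Hsu, M.~Monroe, and A.~Thilagar. Equilibria in large position-optimization games. arXiv:2602.15225, 2026.

\bibitem[KV12]{KV12} V.~Kostina and S.~Verd\'u. Fixed-length lossy compression in the finite blocklength regime. \emph{IEEE Transactions on Information Theory}, 58(6), 2012.

\bibitem[Lin83]{Lin83} B.~G. Lindsay. The geometry of mixture likelihoods: a general theory. \emph{Annals of Statistics}, 11(1), 1983.

\bibitem[MM15]{MM15} F.~Mat\v{e}jka and A.~McKay. Rational inattention to discrete choices: a new foundation for the multinomial logit model. \emph{American Economic Review}, 105(1), 2015.

\bibitem[Mol19]{Mol19} A.~Molina. Analysis of a Poisson-picking symmetric winners-take-all game with randomized payoffs. arXiv:1906.03618, 2019.

\bibitem[Nas51]{Nas51} J.~Nash. Non-cooperative games. \emph{Annals of Mathematics}, 54(2), 1951.

\bibitem[NS17]{NS17} M.~N\'u\~nez and M.~Scarsini. Large spatial competition. In \emph{Spatial Interaction Models}. Springer, 2017.

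\bibitem[Pit97]{Pit97} J.~Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. \emph{Journal of Combinatorial Theory, Series A}, 77(2), 1997.

\bibitem[Sha59]{Sha59} C.~E. Shannon. Coding theorems for a discrete source with a fidelity criterion. \emph{IRE National Convention Record}, Part 4, 1959.

\bibitem[WO05]{WO05} T.~Weissman and E.~Ordentlich. The empirical distribution of rate-constrained source codes. \emph{IEEE Transactions on Information Theory}, 51(11), 2005.

\bibitem[ZR01]{ZR01} R.~Zamir and K.~Rose. Natural type selection in adaptive lossy compression. \emph{IEEE Transactions on Information Theory}, 47(1), 2001.

\end{thebibliography}

\end{document}
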